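\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A SHORT CONVERGENCE PROOF FOR THE PROXIMAL-POINT ALGORITHM
WITH VARIABLE SAMPLE-SIZES ({\bf PPAWSS})}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
We consider the scheme ({\bf PPAWSS}) of Jalilzadeh and Shanbhag (2019) for
monotone stochastic variational inequality problems, and give a short,
self-contained proof of its $\mathcal O(1/K)$ rate and its complexity bounds.
For the inner scheme ({\bf VS-Ave}), one telescoping inequality bounds a weighted
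sum of squared distances to the solution, so no theory of gap functions is needed.
For the outer scheme, the rate follows from one nonincreasing sequence. All
parameter ranges are retained, the constants are no larger than the original ones,
and the feasible set may be unbounded.

\section{INTRODUCTION}
The optimality conditions of smooth convex programs, saddle-point problems, and
convex Nash games are all variational inequalities. Given a nonempty closed convex
set $X\subseteq\Real^n$ and a map $F(x)\triangleq\E[G(x,\xi)]$ that is accessible
through samples, the stochastic variational inequality problem SVI$(X,F)$ asks for
a point $x^*\in X$ with
\begin{equation}\label{svi}
\ip{F(x^*)}{y-x^*}\ge 0\qquad\forall y\in X.
\end{equation}

For monotone maps, Juditsky et al.\ (2011) obtained a rate of
$\mathcal O(1/\sqrt K)$ in a gap function, and Iusem et al.\ (2017) used growing
sample-sizes to reach $\mathcal O(1/K)$ in a squared residual. Jalilzadeh and
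Shanbhag (2019), abbreviated JS below, obtained such a rate for the last iterate of
a proximal-point method (Rockafellar 1976). Their scheme ({\bf PPAWSS}) solves each
subproblem by ({\bf VS-Ave}), a sampled version of the method of Nesterov and
Scrimali (2011). Related schemes with other inner solvers were studied by Cui and
Shanbhag (2020) and Alacaoglu et al.\ (2024).

The proof of the main result, Theorem~3 of JS, has two parts. The first analyzes
({\bf VS-Ave}). It imports from Nesterov and Scrimali (2011) the strong convexity
of a gap function and a bound on that function by the maximum of a model. It then
proves a recursion for a noisy model and compares the two models. We know of no
other analysis of this scheme. The second part treats an inexact relaxed
proximal-point iteration, for which several analyses exist; see Corman and Yuan
(2014). The error condition of Liang et al.\ (2016) is too restrictive for the
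full parameter range of JS. The shortest adequate argument known to us is that of
Davis and Yin (2016, Theorem~1), which has stochastic counterparts in Combettes and
Madariaga (2026). It shows in turn that the iterates are bounded, that the squared
residuals are summable, and that they are almost monotone, and it ends with a lemma
on summable sequences that also yields a little-$o$ rate. We replace both parts.

{\bf (I). A telescoping bound for strongly monotone SVIs.}
({\bf VS-Ave}) projects a running average $s_j$ onto $X$ to obtain $x_j$. Hence
$\|s_j-x^*\|^2-\|s_j-x_j\|^2\ge0$. In Section~\ref{sec:inner}, we show that a
multiple of this quantity decreases, up to noise, by a weighted squared distance to
$x^*$. Summation then gives the linear rate, without the two imported results or
the comparison of models. The quantity is twice the Euclidean Fenchel coupling of
Mertikopoulos and Sandholm (2016). The estimates at the two projections are those
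of Nesterov and Scrimali (2011), and Song et al.\ (2020) analyzed another
dual-extrapolation method using monotonicity at the solution only.

{\bf (II). A nonincreasing sequence for monotone SVIs.}
In Section~\ref{sec:outer}, we add the sum of all future errors to the
root-mean-square distance to a solution \emph{before} squaring it. This absorbs
every product of errors, and the rate follows by adding two inequalities. The
one-step estimates behind them are known (Davis and Yin 2016). Potentials
containing $k$ times a squared residual are familiar for exact methods (see
Diakonikolas and Wang 2022), and compensating a sequence by its errors is the
device of Robbins and Siegmund (1971).

We use two standard facts without proof. The projection $\Pi_X$ is nonexpansive and
satisfies
\begin{equation}\label{proj}
\ip{s-\Pi_X[s]}{z-\Pi_X[s]}\le0\qquad\forall s\in\Real^n,\ z\in X,
\end{equation}
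and \eqref{svi} has a unique solution when its map is continuous and strongly
monotone (Facchinei and Pang 2003, Theorem~2.3.3).

\section{LINEAR CONVERGENCE FOR STRONGLY MONOTONE SVI PROBLEMS}\label{sec:inner}
In this section, the map is denoted by $H$, and $x^*$ solves SVI$(X,H)$.

\begin{assumption}\label{as:H}
There are $\mu>0$ and $\kappa\ge1$ such that
$\ip{H(x)-H(y)}{x-y}\ge\mu\|x-y\|^2$ and $\|H(x)-H(y)\|\le\kappa\mu\|x-y\|$ for all
$x,y\in X$.
\end{assumption}

In closed form, the weights and sample-sizes of JS are
\[
q\triangleq\frac{\kappa+1}{\kappa+2}\ge\frac23,\qquad \gamma_0\triangleq1,\qquad
\gamma_{j+1}\triangleq\frac{\Gamma_j}{\kappa+1},\qquad
\Gamma_j\triangleq\sum_{i=0}^j\gamma_i=q^{-j},\qquad
N_j\triangleq\lfloor\rho^{-j}\rfloor,
\]
where $0<\rho<q$. Let $w_j$ and $w_j'$ be the errors made in estimating $H(y_j)$ and
$H(x_j)$ from $N_j$ samples each.

\begin{algorithm}[{\bf VS-Ave}]\label{alg:in}
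Given $y_0\in X$, compute for $j=0,\dots,\ell-1$
\[
s_j=\frac1{\Gamma_j}\sum_{i=0}^j\gamma_i\Big(y_i-\frac{H(y_i)+w_i}{\mu}\Big),\qquad
x_j=\Pi_X[s_j],\qquad y_{j+1}=\Pi_X\Big[x_j-\frac{H(x_j)+w_j'}{\kappa\mu}\Big],
\]
and return $\bar y_\ell=\Gamma_\ell^{-1}\sum_{j=0}^{\ell}\gamma_jy_j$.
\end{algorithm}

\begin{assumption}\label{as:noise}
For all $j$, we have $\E\|w_j\|^2\le\nu^2/N_j$, $\E\|w'_j\|^2\le\tilde\nu^2/N_j$, and
$\E[w_j\mid\mathcal F_j]=0$, where $\mathcal F_j$ is the history up to and including
the computation of $y_j$.
\end{assumption}

The iterates are Lipschitz functions of the errors, so they are square-integrable.
We write
\[
r\triangleq\|y_0-x^*\|,\qquad
\Delta\triangleq\Big\|y_0-x^*-\frac{H(y_0)-H(x^*)}{\mu}\Big\|,\qquad
\sigma^2\triangleq\frac{2q(\nu^2+\tilde\nu^2)}{\mu^2(q-\rho)}.
\]

\begin{lemma}\label{lem:sum}
Under Assumptions \ref{as:H} and \ref{as:noise},
$\ \sum_{j\ge1}\gamma_j\,\E\|y_j-x^*\|^2\le\Delta^2+\sigma^2$.
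\end{lemma}

\begin{proof}
By translating, and by dividing $H$ and the errors by $\mu$, we may take $x^*=0$ and
$\mu=1$. Then $\ip{H(y)}{y}\ge\|y\|^2+\ip{H(0)}{y}\ge\|y\|^2$ for $y\in X$. Since
$0\in X$,
\[
h_j\triangleq\Gamma_j\big(\|s_j\|^2-\|s_j-x_j\|^2\big)
=\Gamma_j\big(2\ip{s_j}{x_j}-\|x_j\|^2\big)\ge0 .
\]
Fix $j$, write $(x,y,z,w,w',\gamma)$ for
$(x_j,y_{j+1},x_{j+1},w_{j+1},w'_j,\gamma_{j+1})$, and let $v\triangleq H(y)+w$.
From $\Gamma_{j+1}s_{j+1}=\Gamma_js_j+\gamma(y-v)$, we obtain the identity
\[
h_{j+1}-h_j=\Gamma_j\big(\underbrace{2\ip{s_j-x}{z-x}}_{\le\,0\text{ by }\eqref{proj}}
-\|x-z\|^2\big)
+\gamma\big(\underbrace{\|y\|^2-2\ip{v}{y}}_{\le\,-\|y\|^2-2\ip{w}{y}}
+2\ip{v}{y-z}-\|y-z\|^2\big).
\]
For the projection defining $y$, \eqref{proj} reads
$\ip{H(x)+w'}{y-z}\le\kappa\ip{x-y}{y-z}$. By Lipschitz continuity and
$2ab\le a^2+b^2$, it follows that
\begin{align*}
2\ip{v}{y-z}&\le2\kappa\ip{x-y}{y-z}+2\kappa\|x-y\|\,\|y-z\|+2\ip{w-w'}{y-z}\\
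&\le\kappa\|x-z\|^2+\|y-z\|^2+\|w-w'\|^2 .
\end{align*}
Since $\kappa\gamma\le\Gamma_j$, substitution gives
\begin{equation}\label{tele}
h_{j+1}+\gamma\|y\|^2\le h_j+\gamma\big(\|w-w'\|^2-2\ip{w}{y}\big).
\end{equation}
The error $w$ is centered given $(y,w')$, and $N_{j+1}\ge N_j\ge\rho^{-j}/2$. Thus
the last bracket has mean at most $2(\nu^2+\tilde\nu^2)\rho^j$. Moreover,
$\ip{H(0)}{x_0}\ge0$ implies
\[
h_0\le2\ip{s_0+H(0)}{x_0}-\|x_0\|^2\le\|s_0+H(0)\|^2=\|y_0-H(y_0)+H(0)-w_0\|^2,
\]
so $\E h_0\le\Delta^2+\nu^2$. Summing \eqref{tele} with
$\gamma_{j+1}=(1-q)q^{-j-1}$ and using $2-q\le2q$, we conclude that
\[
\sum_{j\ge1}\gamma_j\,\E\|y_j\|^2
\le\Delta^2+(\nu^2+\tilde\nu^2)\Big(1+\frac{2(1-q)}{q-\rho}\Big)
\le\Delta^2+\sigma^2.\qedhere
\]
\end{proof}

JS state their results in terms of a constant $C$. In our notation, it is
\begin{equation}\label{C}
C\triangleq\kappa^2g(y_0)+(2\kappa+1)\mu\sigma^2,\qquad
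g(y_0)\triangleq\sup_{y\in X}\Big\{\ip{H(y)}{y_0-y}+\frac\mu2\|y-y_0\|^2\Big\}.
\end{equation}
We need $g$ only to compare constants. Choosing $y=x^*$ in the supremum gives
\begin{equation}\label{Clow}
2C/\mu\ge\kappa^2r^2+6\sigma^2 .
\end{equation}
Theorem~2 of JS now follows.

\begin{theorem}[Rate and complexity of ({\bf VS-Ave})]\label{th:in}
Let Assumptions \ref{as:H} and \ref{as:noise} hold.

\noindent(i) For all $\ell\ge0$, we have
$\E\|\bar y_\ell-x^*\|^2\le(\kappa^2r^2+\sigma^2)q^\ell\le(2C/\mu)q^\ell$.

\noindent(ii) If $\rho=q^\beta$ with $\beta>1$, then a mean-squared error of
$\epsilon$ is reached in $\mathcal O(\kappa\log\frac{2C}{\mu\epsilon})$ steps with
$\mathcal O(\epsilon^{-\beta})$ samples.
\end{theorem}

\begin{proof}
(i) By convexity and Lemma~\ref{lem:sum},
$\E\|\bar y_\ell-x^*\|^2\le q^\ell(r^2+\Delta^2+\sigma^2)$. Expanding the square
gives $\Delta^2\le(1-2+\kappa^2)r^2$, and \eqref{Clow} gives the second inequality.

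\noindent(ii) Take the least $\ell$ with $(2C/\mu)q^\ell\le\epsilon$ and use
\begin{equation}\label{cost}
\ln\frac1q\ge1-q=\frac1{\kappa+2},\qquad
\sum_{j=0}^{\ell}2N_j\le\frac{2q^{-\beta\ell}}{1-\rho}
\end{equation}
to count steps and samples.
\end{proof}

\section{THE PROXIMAL SCHEME FOR MONOTONE SVI PROBLEMS}\label{sec:outer}
We recall the properties of resolvents in Section~\ref{sec:review} and prove the
main theorem in Section~\ref{sec:main}.

\begin{assumption}\label{as:F}
The map $F$ is monotone and $L$-Lipschitz on $X$, and SVI$(X,F)$ has a solution $u^*$.
\end{assumption}

\subsection{A Review of the Resolvent}\label{sec:review}
Fix $\lambda>0$ and $\eta\in(0,2)$, and put $\theta\triangleq\eta(2-\eta)$. Let
$T\triangleq F+\mathcal N_X$, where $\mathcal N_X$ is the normal cone map. For
$u\in\Real^n$, the resolvent $J(u)=(I+\lambda T)^{-1}(u)$ is the solution of
SVI$(X,H_u)$, where $H_u(x)\triangleq F(x)+(x-u)/\lambda$. The map $H_u$ satisfies
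Assumption~\ref{as:H} with
\[
\mu=1/\lambda,\qquad\kappa=1+\lambda L,
\]
and from now on $q$ and $\sigma$ refer to these values. Let $R\triangleq I-J$, so
that $T_\lambda\triangleq R/\lambda$ is the Yosida approximation and $R(u^*)=0$.

Adding the variational inequalities for $J(u)$ and $J(u')$ and using the
monotonicity of $F$ gives $\ip{R(u')-R(u)}{J(u')-J(u)}\ge0$. Hence $J$ is
nonexpansive, and
\begin{equation}\label{coco}
\|R(u')-R(u)\|^2\le\ip{R(u')-R(u)}{u'-u}.
\end{equation}
We apply \eqref{coco} twice. With $u'=u^*$, it yields
\begin{equation}\label{fejer}
\|u-\eta R(u)-u^*\|^2+\theta\|R(u)\|^2\le\|u-u^*\|^2 .
\end{equation}
With $u'=u-\eta R(u)+e$ and $d\triangleq R(u')-R(u)$, it reads
$\eta\ip{d}{R(u)}\le\ip{d}{e}-\|d\|^2$. Expanding $\|R(u)+d\|^2$, we get
\begin{equation}\label{resid}
\theta\|R(u')\|^2-\theta\|R(u)\|^2\le2(2-\eta)\ip{d}{e}-(2-\eta)^2\|d\|^2\le\|e\|^2 .
\end{equation}

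\subsection{Rate and Complexity of the Stochastic Scheme}\label{sec:main}

\begin{algorithm}[{\bf PPAWSS}]
Given $u_0,y_0\in X$ and $\alpha>1$, repeat for $k=0,1,\dots$
\begin{enumerate}
\item[(2.1)] Run Algorithm~\ref{alg:in} on $H_{u_k}$ from $y_0$ for
$\ell_k\triangleq\lfloor2\alpha\log_{1/q}(k+1)\rfloor$ steps, and let
$z_k=\bar y_{\ell_k}$.
\item[(2.2)] Let $u_{k+1}=\eta z_k+(1-\eta)u_k$.
\end{enumerate}
\end{algorithm}

Assumption~\ref{as:noise} is imposed on each inner run, conditionally on the earlier
runs. Theorem~\ref{th:in} already gives the next bound up to a factor $1/q\le3/2$,
which comes from rounding $\ell_k$ down. The only purpose of the proof is to remove
that factor.

\begin{lemma}\label{lem:err}
Under Assumptions \ref{as:noise} and \ref{as:F}, for all $k\ge0$,
\[
\E\|z_k-J(u_k)\|^2\le(k+1)^{-2\alpha}\big(\kappa^2\,\E\|y_0-J(u_k)\|^2+4\sigma^2\big).
\]
\end{lemma}

\begin{proof}
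Since $z_0=y_0$, we may assume $k\ge1$. Condition on the earlier runs, and let
$x^*=J(u_k)$ and $\Gamma=\Gamma_{\ell_k}$. By the Cauchy--Schwarz inequality,
\[
\Gamma^2\|z_k-x^*\|^2\le\big(1+q^2(\Gamma-1)\big)
\Big(r^2+q^{-2}\sum_{j=1}^{\ell_k}\gamma_j\|y_j-x^*\|^2\Big).
\]
The first factor is at most $q\Gamma$, because
$\Gamma\ge q(k+1)^{2\alpha}\ge8/3\ge1+1/q$. We also have
$\Delta=\lambda\|F(y_0)-F(x^*)\|\le(\kappa-1)r$ and
$q^2\ge2q-1\ge\frac{\kappa-1}{\kappa+1}$, so $q^{-2}\Delta^2\le(\kappa^2-1)r^2$. By
Lemma~\ref{lem:sum}, the second factor has conditional mean at most
$\kappa^2r^2+4\sigma^2$. Now use $q/\Gamma\le(k+1)^{-2\alpha}$ and take expectations.
\end{proof}

The constant \eqref{C} for the map $H_u$ depends on $u$; call it $C(u)$. JS use one
constant $C$ for all subproblems. Accordingly, $C$ denotes below any number with
$\E[C(u_k)]\le C$ for all $k$.

\begin{theorem}[Rate and complexity of ({\bf PPAWSS})]\label{th:main}
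Let Assumptions \ref{as:noise} and \ref{as:F} hold, with $\lambda>0$,
$\eta\in(0,2)$, and $\alpha>1$. Define
\[
D\triangleq\|u_0-u^*\|,\qquad A\triangleq1+\frac1{\alpha-1},\qquad
\delta\triangleq\eta\sup_{k\ge0}\big(\kappa^2\,\E\|y_0-J(u_k)\|^2+4\sigma^2\big)^{1/2}.
\]
(i) The number $\delta$ is finite, and for all $K\ge0$,
\begin{equation}\label{main}
\E\|T_\lambda(u_K)\|^2\le\frac{(D+\delta A)^2+\delta^2A}{\eta(2-\eta)\lambda^2(K+1)}
\le\frac{D^2+2\eta D\sqrt{2C\lambda}\,A+4C\eta^2\lambda A^2}{\eta(2-\eta)\lambda^2(K+1)}.
\end{equation}
(ii) If $\rho=q^\beta$ with $\beta>1$, then $\E\|T_\lambda(u_K)\|^2\le\epsilon$ is
reached with $\mathcal O(\frac1\epsilon\log\frac1\epsilon)$ projections and
$\mathcal O(\epsilon^{-(1+2\alpha\beta)})$ samples.
\end{theorem}

\begin{proof}
(i) We have $u_{k+1}=u_k-\eta R(u_k)+e_k$, where $e_k\triangleq\eta(z_k-J(u_k))$.
Write $\|\cdot\|_{L^2}\triangleq(\E\|\cdot\|^2)^{1/2}$ and
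\[
a_k\triangleq\|u_k-u^*\|_{L^2},\qquad b_k\triangleq\|u_k-\eta R(u_k)-u^*\|_{L^2},\qquad
p_k\triangleq\theta\,\E\|R(u_k)\|^2 .
\]
By \eqref{fejer}, the triangle inequality, and \eqref{resid}, respectively,
\begin{equation}\label{three}
b_k^2+p_k\le a_k^2,\qquad a_{k+1}\le b_k+\|e_k\|_{L^2},\qquad
p_{k+1}\le p_k+\|e_k\|_{L^2}^2 .
\end{equation}

We first check that $\delta$ is finite. Since
$\|y_0-J(u_k)\|\le\|y_0-u^*\|+\|u_k-u^*\|$, Lemma~\ref{lem:err} gives
$\|e_k\|_{L^2}\le c(k+1)^{-\alpha}(1+a_k)$ with $c$ independent of $k$. By
\eqref{three}, $1+a_{k+1}\le(1+c(k+1)^{-\alpha})(1+a_k)$. As $\alpha>1$, the sequence
$a_k$ is bounded, and so $\delta<\infty$.

Now let $S_k\triangleq\delta\sum_{i>k}i^{-\alpha}$, so that $S_0\le\delta A$. By
Lemma~\ref{lem:err}, $\|e_k\|_{L^2}\le\delta(k+1)^{-\alpha}=S_k-S_{k+1}$, and in
particular $(k+1)\|e_k\|_{L^2}\le\delta$. Therefore \eqref{three} gives
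\begin{align*}
(a_{k+1}+S_{k+1})^2&\le(b_k+S_k)^2\le(a_k+S_k)^2-p_k,\\
(k+1)p_{k+1}&\le(k+1)p_k+\delta(S_k-S_{k+1}).
\end{align*}
Adding these inequalities shows that
\[
V_k\triangleq(a_k+S_k)^2+kp_k+\delta S_k
\]
is nonincreasing. Since $p_K\le a_K^2$, we obtain
$(K+1)p_K\le V_K\le V_0\le(D+\delta A)^2+\delta^2A$, which is the first bound in
\eqref{main}. The second holds because $A\le A^2$ and, by \eqref{Clow},
$\delta\le\eta\sqrt{2C\lambda}$.

\noindent(ii) By (i), $K=\mathcal O(1/\epsilon)$ outer steps suffice. For $k<K$, we
have $q^{-\ell_k}\le K^{2\alpha}$. By \eqref{cost}, each of the $K$ inner runs uses at
most $4\alpha(\kappa+2)\ln K$ projections and $2K^{2\alpha\beta}/(1-\rho)$ samples.
\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem~3(i) of JS bounds $\E\|T_\lambda(u_K)\|^2$ by
\[
\frac{\tilde C}{\eta(2-\eta)\lambda^2(K+1)}+\frac{2C\eta\hat C}{(2-\eta)\lambda(K+1)},
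\]
where $\hat C>0$ and $\tilde C$ is the last numerator in \eqref{main} plus
$6C\eta^2\lambda(1+\frac1{2\alpha-1})$. Thus \eqref{main} is their bound with two
positive terms deleted. A finite uniform $C$, which they take for granted, always
exists: strong monotonicity gives $g(y_0)\le\frac\lambda2\|H_u(y_0)\|^2$ for the map
$H_u$, and we have shown that $u_k$ is bounded in $L^2$.

Their part (ii) is printed with $T$ in place of $T_\lambda$, but its proof concerns
$T_\lambda$ and counts inner steps, as ours does. The version with $T$ is false.
For $X=[0,\infty)$, $F\equiv1$, $\eta=\frac12$, and $u_0=1$, every $u_k$ is positive,
so $T(u_k)=\{1\}$.
\end{remark}

\begin{remark}[Biased errors]
The centering in Assumption~\ref{as:noise} affects only the constants. Without it,
use $-2\ip{w}{y}\le\frac12\|y\|^2+2\|w\|^2$ in \eqref{tele}, and
$\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ there and in the bound on $h_0$.
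Lemmas~\ref{lem:sum} and~\ref{lem:err} then hold with their right-hand sides
multiplied by $8$, and all rates and complexities keep their orders.
\end{remark}

\section{CONCLUDING REMARKS}
The convergence theorem for ({\bf PPAWSS}) rests on the telescoping inequality
\eqref{tele} and on the monotonicity of $V_k$. The first replaces the gap-function
analysis of the inner scheme by an estimate at the single point $x^*$. The second
replaces the summation of residuals, the double sums of errors, and the passage from
a summable sequence to its last term. Together they give the original rate and
complexity statements with constants that are no larger.

\section*{REFERENCES}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=0pt}
\item Alacaoglu, A., D. Kim, and S. J. Wright. 2024. ``Revisiting Inexact Fixed-Point
Iterations for Min-Max Problems: Stochasticity and Structured Nonconvexity''.
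arXiv:2402.05071.
\item Combettes, P. L., and J. I. Madariaga. 2026. ``Almost Supermartingale Extensions
of Olivier's Theorem''. arXiv:2607.02489.
\item Corman, E., and X. Yuan. 2014. ``A Generalized Proximal Point Algorithm and Its
Convergence Rate''. \emph{SIAM Journal on Optimization} 24(4):1614--1638.
\item Cui, S., and U. V. Shanbhag. 2020. ``Variance-Reduced Splitting Schemes for
Monotone Stochastic Generalized Equations''. arXiv:2008.11348.
\item Davis, D., and W. Yin. 2016. ``Convergence Rate Analysis of Several Splitting
Schemes''. In \emph{Splitting Methods in Communication, Imaging, Science, and
Engineering}. Springer. Numbering as in arXiv:1406.4834.
\item Diakonikolas, J., and P. Wang. 2022. ``Potential Function-Based Framework for
Minimizing Gradients in Convex and Min-Max Optimization''. \emph{SIAM Journal on
Optimization} 32(3):1668--1697.
\item Facchinei, F., and J.-S. Pang. 2003. \emph{Finite-Dimensional Variational
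Inequalities and Complementarity Problems}. Springer.
\item Iusem, A., A. Jofr\'e, R. I. Oliveira, and P. Thompson. 2017. ``Extragradient
Method with Variance Reduction for Stochastic Variational Inequalities''. \emph{SIAM
Journal on Optimization} 27(2):686--724.
\item Jalilzadeh, A., and U. V. Shanbhag. 2019. ``A Proximal-Point Algorithm with
Variable Sample-Sizes (PPAWSS) for Monotone Stochastic Variational Inequality
Problems''. arXiv:1909.13424.
\item Juditsky, A., A. Nemirovski, and C. Tauvel. 2011. ``Solving Variational
Inequalities with Stochastic Mirror-Prox Algorithm''. \emph{Stochastic Systems}
1(1):17--58.
\item Liang, J., J. Fadili, and G. Peyr\'e. 2016. ``Convergence Rates with Inexact
Non-expansive Operators''. \emph{Mathematical Programming} 159:403--434.
\item Mertikopoulos, P., and W. H. Sandholm. 2016. ``Learning in Games via
Reinforcement and Regularization''. \emph{Mathematics of Operations Research}
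41(4):1297--1324.
\item Nesterov, Y., and L. Scrimali. 2011. ``Solving Strongly Monotone Variational and
Quasi-Variational Inequalities''. \emph{Discrete and Continuous Dynamical Systems}
31(4):1383--1396.
\item Robbins, H., and D. Siegmund. 1971. ``A Convergence Theorem for Non Negative
Almost Supermartingales and Some Applications''. In \emph{Optimizing Methods in
Statistics}, 233--257. Academic Press.
\item Rockafellar, R. T. 1976. ``Monotone Operators and the Proximal Point
Algorithm''. \emph{SIAM Journal on Control and Optimization} 14(5):877--898.
\item Song, C., Z. Zhou, Y. Zhou, Y. Jiang, and Y. Ma. 2020. ``Optimistic Dual
Extrapolation for Coherent Non-monotone Variational Inequalities''. In \emph{Advances
in Neural Information Processing Systems} 33. arXiv:2103.04410.
\end{list}
\end{document}
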